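# Tight Regret Bounds for Nonlinear Ensemble Sampling with a Single Source of Randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensemble sampling normally perturbs both the observed rewards and the regularizer. The Neural-ES algorithm of Sun, Wang and Xu (2025) perturbs only the rewards, and relies on a warm-up and a coverage assumption instead. We ask how far a warm-up can replace a missing perturbation, and we determine the regret exponent in both directions.

Without the coverage assumption, Neural-ES in the kernel regime has regret $\widetilde{\mathcal O}(K+\widetilde d\sqrt T+\sqrt\lambda(\widetilde dT)^{3/4})$. Here $K$ is the number of arms, $\widetilde d$ is an effective dimension, $\lambda$ is the regularization parameter and $T$ is the horizon. The term $\sqrt\lambda T^{3/4}$ is unavoidable for $\lambda\le1$, for every noise level and ensemble size, on an arm set with $\widetilde d\le3$. The usual choice $\lambda=1$ therefore gives exponent exactly $3/4$, and square-root regret returns at $\lambda\approx T^{-1/2}$.

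If only the regularizer is perturbed, the optimal exponent in generalized linear bandits with a fixed number of arms is $4/7$. An anytime algorithm attains it, and the lower bound holds for every data-independent sequence of linear perturbations.

## 1 Introduction

In a contextual bandit, a learner repeatedly chooses among arms described by feature vectors and sees a noisy reward for its choice. When the reward model is nonlinear, confidence sets and posterior samples are expensive to compute. Ensemble sampling (Lu and Van Roy, 2017) avoids both: it fits several randomly perturbed models and follows one of them in each round. Its randomness has two sources. A *reward perturbation* is added to every observation, and an *initial perturbation* of the regularizer plays the role of a draw from the prior.

Sun, Wang and Xu (2025) gave regret bounds for two nonlinear versions of the method, and the two treat these sources differently. GLM-ES uses both. Neural-ES starts all of its networks from one shared initialization and uses reward perturbations alone. It first pulls every arm once, and its analysis assumes that the resulting design has smallest eigenvalue at least a constant $\rho$.

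This coverage assumption excludes arms that resemble each other, which is where a neural model should help. Indeed, once $\rho$ is made explicit, the known bound is never below the rate $\sqrt{KT}$ obtained by ignoring the features (Remark 2).

This raises a question: *can a warm-up replace one of the two perturbations, and if not, what is the exact loss?* Our contributions are as follows.

- We prove a regret bound for Neural-ES that does not involve the smallest eigenvalue. It is $\widetilde{\mathcal O}(K+\widetilde d\sqrt T+(\widetilde dT)^{3/4})$ at $\lambda=1$. At $\lambda=T^{-1/2}$ it is $\widetilde{\mathcal O}(K+\widetilde d\sqrt T)$, with the effective dimension evaluated at horizon $T^2$.
- We prove a lower bound that matches in $\lambda$ and $T$, for the ReLU neural tangent kernel (NTK) of any depth. It separates Neural-ES polynomially from Neural-UCB and Neural-TS.
- For generalized linear bandits, we give an anytime ensemble that never perturbs a reward and has regret $\widetilde{\mathcal O}(dK^{2/7}T^{4/7}+d\sqrt{KT})$ in dimension $d$.
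- We show that the exponent $4/7$ is optimal, even with eight arms in the plane, whatever the law of the initial perturbations, the ensemble size or the schedule for redrawing them.

## 2 Related Work

**Randomized Exploration.** Janz, Litvak and Szepesvári (2024), Lee and Oh (2024), and Janz, Akhavan and Szepesvári (2026) established square-root regret for linear ensemble sampling. Hwang and Oh (2026) reduced the ensemble size by refreshing the perturbations from the current Gram matrix, and obtained $\widetilde{\mathcal O}(d\sqrt{T\log K})$ regret. In all of these works the perturbation covariance contains both a data term and a prior term. We use the union bound over pull counts of Lee and Oh. Our passage from optimism to regret is in the spirit of Abeille and Lazaric (2017).

**Neural Bandits.** Neural-UCB (Zhou et al., 2020) and Neural-TS (Zhang et al., 2021) attain $\widetilde{\mathcal O}(\widetilde d\sqrt T)$ regret in the NTK regime (Jacot et al., 2018). There, the smallest eigenvalue affects only the required width. In analyses of reward perturbation alone, it enters the tuning: through the regularization in Kveton et al. (2019), and through the noise level in Jia et al. (2022) and Sun et al. (2025). Osband et al. (2018) argued by example that ensembles need a random prior. We know of no earlier regret lower bound for its absence after every arm has been tried.

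**Ensembles without Reward Perturbation.** Ensembles trained on common data with random regularizers are a standard tool for uncertainty estimation (Pearce et al., 2020). Dwaracherla et al. (2022) bounded from below their divergence from the posterior in linear regression, but did not derive regret rates. Reward-biased maximum likelihood (Hung et al., 2021) tilts the loss toward each arm in turn, and we borrow these tilted estimators. That method achieves square-root regret by comparing their penalized likelihoods. Ensemble sampling selects its model without looking at the data, and our lower bound shows that this difference changes the exponent.

## 3 Problem Setting

The arm set $\mathcal X$ is a fixed subset of the unit ball of $\mathbb R^d$ with $K$ elements. In round $t$ the learner pulls $X_t\in\mathcal X$ and observes $Y_t=h(X_t)+\eta_t$. The noise is $1$-sub-Gaussian, conditionally on the past and on the learner's internal randomness. In the lower bounds it is standard Gaussian. With $x^*$ a maximizer of $h$, the regret is
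$$R(T)=\sum_{t=1}^T\big(h(x^*)-h(X_t)\big).$$

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\|x\|_A^2=x^\top Ax$. Estimators and design matrices with subscript $t$ use rounds $1,\dots,t-1$. The letters $c,C$ denote positive absolute constants, and $\widetilde{\mathcal O}$ hides logarithmic factors and the model constants $S,\kappa$ defined below. We assume $T\ge2$.

## 4 Ensemble Sampling with a Single Source of Randomness

### 4.1 Reward Perturbation Only (Neural-ES)

Let $k$ be the NTK of a fully connected ReLU network without biases, scaled so that $k(x,x)=\|x\|_2^2$. Let $\psi$ be its feature map and $\mathbf H$ its Gram matrix on $\mathcal X$. Put
$$M_t=\sum_{l<t}\psi(X_l)\psi(X_l)^\top,\qquad A_t=M_t+\lambda I .$$

**Algorithm Design.** Neural-ES trains $m$ networks by regularized least squares. Network $j$ sees the labels $Y_l+Z_l^j$, where the $Z_l^j\sim\mathcal N(0,\sigma_R^2)$ are independent and are never redrawn. At infinite width its prediction is
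$$f_t^j(x)=\psi(x)^\top A_t^{-1}\sum_{l<t}\psi(X_l)\,(Y_l+Z_l^j).\tag{1}$$
The first $K$ rounds pull each arm once. Afterwards $j_t$ is drawn uniformly from $[m]$, and the learner pulls an arm with
$$f_t^{j_t}(X_t)\ge\max_{x\in\mathcal X}f_t^{j_t}(x)-1/T.\tag{2}$$
The choice among such arms may depend on the perturbed data and on independent randomness.

**Remark 1.** All of our statements about Neural-ES refer to (1) and (2). The slack in (2) covers any implementation whose predictions are within $1/(2T)$ of (1). We do not track the width needed for this accuracy.

### 4.2 Initial Perturbation Only (Tilted-ES)

In a generalized linear bandit, $h(x)=\mu(x^\top\theta^*)$ for a known increasing link $\mu=\dot b$. For $z\in\mathbb R^d$ define
$$\theta_t(z)=\arg\min_\theta\Big\{\frac\lambda2\|\theta\|_2^2+\sum_{l<t}\big(b(X_l^\top\theta)-Y_lX_l^\top\theta\big)-z^\top\theta\Big\},$$
and let $V_t=\lambda I+\sum_{l<t}X_lX_l^\top$.

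An *initial-perturbation algorithm* draws a sequence $z_1,z_2,\dots$ with an arbitrary joint law before seeing any reward. In round $t$ it pulls a maximizer of $x^\top\theta_t(z_t)$, unless it declares a warm-up round. The warm-up rounds, and the arms pulled in them, may be chosen adaptively. This class contains GLM-ES with its reward perturbations set to zero, for any ensemble size and any initial distribution. It also contains the corresponding anytime variant without reset.

**Algorithm Design.** Our algorithm in this class has one unperturbed model and one model for each arm. Set $\lambda=1$ and
$$q_t=\min\{K^{-1},\,K^{-4/7}t^{-1/7}\},\qquad s_t=\sqrt{tq_t},\qquad\omega_t=\frac1{Kq_ts_t}.$$

> **Algorithm 1 (Tilted-ES).** For $t=1,2,\dots$:
> 1. Draw $j_t$, equal to each $x\in\mathcal X$ with probability $q_t$ and to $\varnothing$ otherwise. Set $z_t=s_tx$ if $j_t=x$, and $z_t=0$ if $j_t=\varnothing$.
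> 2. If $\max_x\|x\|_{V_t^{-1}}>\omega_t$, declare a warm-up round and pull an arm attaining this maximum.
> 3. Otherwise pull a maximizer of $x^\top\theta_t(z_t)$.

## 5 Theoretical Analysis

### 5.1 Regret Bounds of Neural-ES

**Assumption 1.** The matrix $\mathbf H$ is positive definite, and $\mathbf h=(h(x))_{x\in\mathcal X}$ satisfies $\mathbf h^\top\mathbf H^{-1}\mathbf h\le S^2$.

The effective dimension at level $a>0$ is
$$\widetilde d(a)=\frac{\log\det(I+T\mathbf H/a)}{\log(1+TK/a)}.$$
We put $\nu=\min\{\lambda,\lambda^2\}$ and $\widetilde d=\max\{1,\widetilde d(\nu)\}$. For $\lambda\ge1$, $\widetilde d(\nu)$ is the effective dimension used by Sun et al. The following theorem is proved in Appendix A.

**Theorem 1 (Regret Upper Bound for Neural-ES).** *Let Assumption 1 hold and let $\lambda>0$. Put $\Gamma=\log\det(I+T\mathbf H/\nu)+2\log T$ and $\alpha=\sqrt\Gamma+S$. If $m\ge200(K+1)\log T$ and $\sigma_R\ge4\alpha$, then*
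$$\mathbb E R(T)\le2S(K+3)+C\log(4K)\Big(\sigma_R\sqrt{\Gamma T}+\frac{\alpha^2\lambda T}{\sigma_R}\Big).$$
*In particular, $\sigma_R=4\alpha\big(1+\sqrt\lambda\,(T/\Gamma)^{1/4}\big)$ gives*
$$\mathbb E R(T)=\widetilde{\mathcal O}\big(K+\widetilde d\sqrt T+\sqrt\lambda\,(\widetilde dT)^{3/4}\big).$$

**Remark 2 (Comparison with the bound under coverage).** At infinite width, coverage means $\mathbf H\succeq\rho I$. It implies
$$\log\det(I+T\mathbf H/\lambda)\ge K\log(1+\rho/\lambda)\ge\frac{K\rho}{\lambda+\rho}.$$
The explicit bound of Sun et al. is at least $\sigma_R\sqrt{T\log\det(I+T\mathbf H/\lambda)}$, with $\sigma_R^2\ge(\lambda+\rho)/\rho$. It is therefore at least $\sqrt{KT}$. Theorem 1 with $\lambda=T^{-1/2}$ is below $\sqrt{KT}$ whenever $\widetilde d^{\,2}\ll K\ll T$, up to logarithmic factors.

The next theorem, proved in Appendix B, shows that the last term in Theorem 1 is necessary.

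**Theorem 2 (Regret Lower Bound for Neural-ES).** *Fix the depth of the network. Let $T$ be sufficiently large and let $\underline\lambda\in[T^{-1/2}\log^3T,\,1]$. There is a set of $\lceil\sqrt T\rceil+2$ arms in $\mathbb R^2$, with $\mathbf H\succ0$ and $\widetilde d(a)\le3$ for all $a\in[1/T,\sqrt T]$, for which the following holds. For every $\lambda\in[\underline\lambda,\sqrt T]$, $\sigma_R\ge0$ and $m\ge1$, some $h$ satisfying Assumption 1 with $S=1$ has*
$$\mathbb E R(T)\ge c\,\sqrt{\underline\lambda}\;T^{3/4}/\log T .$$

**Remark 3.** Over the range $1\le\lambda\le\sqrt T$, the best worst-case exponent of Neural-ES is exactly $3/4$, even if the tuning depends on the arm set. Neural-UCB and Neural-TS have regret $\widetilde{\mathcal O}(\sqrt T)$ on the same instances. This does not contradict Sun et al., who treat $\rho$ as a constant. The lower bound also holds when all perturbations are redrawn in every round, as in Jia et al. (2022).

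**Remark 4 (Origin of the exponent).** Consider an arm that differs from a well-known arm by $\epsilon$ in a new feature direction. After $n$ pulls, the perturbation of the corresponding coefficient has standard deviation about $\sigma_R\epsilon\sqrt n/(\lambda+n\epsilon^2)$. When $\epsilon^2=\lambda/\sqrt T$, this takes the same value at $n=1$ and at $n=T$. The ensemble is then as confident after one pull as after $T$ pulls, so it explores either too little or for too long.

### 5.2 Regret Bounds without Reward Perturbation

**Assumption 2.** The link satisfies $1/\kappa\le\dot\mu\le1$, and $\|\theta^*\|_2\le S$.

The next two theorems are proved in Appendices C and D.

**Theorem 3 (Regret Upper Bound for Tilted-ES).** *Under Assumption 2, Algorithm 1 satisfies, for every $T\ge2$,*
$$\mathbb E R(T)\le C\kappa^2(1+S)^2\,d\log T\,\big(K^{2/7}T^{4/7}+\sqrt{KT}\big).$$
*At most $Cd\log T\cdot K^{2/7}T^{4/7}$ of its first $T$ rounds are warm-up rounds.*

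**Theorem 4 (Regret Lower Bound without Reward Perturbation).** *For every sufficiently large $T$ there is a set of eight arms in $\mathbb R^2$ for which the following holds under the identity link. For every initial-perturbation algorithm with $0<\lambda\le\sqrt T$ and at most $T^{3/4}$ warm-up rounds, some $\theta^*$ with $\|\theta^*\|_2\le2$ has*
$$\mathbb E R(T)\ge c\,T^{4/7}.$$

**Remark 5.** Some limit on the warm-up is needed in Theorem 4, since otherwise the class contains every algorithm. Tilted-ES respects the limit for large $T$, so the exponent $4/7$ is exact.

**Remark 6 (Origin of the exponent).** Avoiding regret $T/s$ requires about $s^2$ rounds with perturbations of size $s$. On another instance with the same arms, those rounds cost $s^{4/3}$. The two quantities balance at $s=T^{3/7}$. The resulting exponent coincides with that of bandits with three batches (Perchet et al., 2016).

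## 6 Conclusion

At the usual level of regularization, a warm-up cannot replace either source of randomness in ensemble sampling. Reward perturbation alone gives exponent $3/4$, and initial perturbation alone gives exponent $4/7$. Weakening the regularization repairs the first loss but not the second.

Our bounds are tight in $T$, and in $\lambda\le1$ for Neural-ES. We have not determined the optimal dependence on $\widetilde d$, $d$ or $K$. It also remains open whether the finer effective dimension $\widetilde d(\lambda^2)$ is needed in Theorem 1 when $\lambda<1$.

## Appendix A. Proof of the Regret Upper Bound of Neural-ES

### A.1 Preliminary Analysis

We use the following standard result here and in Appendices C and D.

**Lemma A.1 (Abbasi-Yadkori et al., 2011, Theorem 1 and Lemma 11).** *Let $\phi_t$ be predictable vectors and let $a>0$. Put $M_t=\sum_{l<t}\phi_l\phi_l^\top$ and $\xi_t=\sum_{l<t}\phi_l\eta_l$. With probability at least $1-1/T$, for all $t$,*
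$$\|\xi_t\|^2_{(M_t+aI)^{-1}}\le\log\det(I+M_t/a)+2\log T .$$
*Moreover, $\sum_{t\le T}\min\{1,\|\phi_t\|^2_{(M_t+aI)^{-1}}\}\le2\log\det(I+M_{T+1}/a)$ always holds.*

We work in the span of the features, with $\phi_t=\psi(X_t)$. By Assumption 1, $h(x)=\psi(x)^\top\vartheta^*$ with $\|\vartheta^*\|_2\le S$, so each round costs at most $2S$. Since $M_t\preceq T\sum_x\psi(x)\psi(x)^\top$, Lemma A.1 shows that the events
$$\mathcal E_t=\big\{\|\xi_t\|^2_{(M_t+\nu I)^{-1}}\le\Gamma\big\},\qquad t\le T,$$
hold simultaneously with probability at least $1-1/T$.

Write $f_t^j=\hat f_t+P_t^j$, where $\hat f_t$ is (1) without the perturbations. For $t>K$ define
$$v_t(x)=\|A_t^{-1}\psi(x)\|_{M_t},\qquad w_t(x)=\|\psi(x)\|_{A_t^{-1}},\qquad W_t^j=\max_x\frac{|P_t^j(x)|}{\sigma_Rv_t(x)}.$$
Here $w_t$ is the usual confidence width, while $\sigma_Rv_t$ is the spread that the ensemble actually has.

### A.2 Technical Lemmas

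The first lemma replaces the coverage assumption.

**Lemma A.2 (Error in Terms of Spread).** *For $t>K$ and every arm $x$, we have $w_t(x)^2\le v_t(x)\le w_t(x)\le1$. On $\mathcal E_t$,*
$$|\hat f_t(x)-h(x)|\le\frac{\sigma_Rv_t(x)}2+\frac{\alpha^2\lambda}{\sigma_R}.$$

*Proof.* Let $u=A_t^{-1}\psi(x)$, and abbreviate $v=v_t(x)$ and $w=w_t(x)$. Then $w^2=u^\top A_tu=v^2+\lambda\|u\|_2^2$. The warm-up pulled $x$, so $M_t\succeq\psi(x)\psi(x)^\top$, and hence $v\ge u^\top\psi(x)=w^2$. This proves the first claim, and also $\lambda\|u\|_2^2\le v$.

Next, $\hat f_t(x)-h(x)=u^\top\xi_t-\lambda u^\top\vartheta^*$. On $\mathcal E_t$, using $\nu\le\lambda^2$, its absolute value is at most
$$\sqrt\Gamma\sqrt{v^2+\nu\|u\|_2^2}+S\lambda\|u\|_2\le\alpha\big(v+\lambda\|u\|_2\big)\le\alpha v+\alpha\sqrt{\lambda v}.$$
Finally, $\alpha v\le\sigma_Rv/4$ and $\alpha\sqrt{\lambda v}\le\sigma_Rv/4+\alpha^2\lambda/\sigma_R$. ∎

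We draw the perturbations in advance, as a table indexed by member, arm and pull number. This does not change the law of the process.

**Lemma A.3 (Optimism and Concentration).** *Let $\ell=2\sqrt{\log(4K)}$. There is an event $\mathcal E^*$, determined by the table, with $\mathbb P(\mathcal E^*)\ge1-2/T$, on which for all $K<t\le T$,*
$$\frac1m\sum_j\mathbb 1\{P_t^j(x^*)\ge\sigma_Rv_t(x^*)\}\ge\frac1{10},\qquad\frac1m\sum_j(W_t^j)^2\le\ell^2 .$$

*Proof.* All the quantities involved are functions of the table and of the vector of pull counts, which lies in $[T]^K$. Fix this vector. Then $P^j(x)\sim\mathcal N(0,\sigma_R^2v(x)^2)$, and different members are independent.

A standard normal variable exceeds $1$ with probability more than $0.15$. By Hoeffding's inequality, the first claim fails with probability at most $e^{-m/200}$.

Also $\mathbb E\exp((W^j)^2/4)\le\sqrt2K$. By Markov's inequality, the second claim fails with probability at most $(\sqrt2K/(4K))^m\le e^{-m}$.

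A union bound gives total failure probability at most $2T^Ke^{-m/200}\le2/T$. ∎

### A.3 Regret Analysis

*Proof of Theorem 1.* Let $\mathbb E_t$ condition on the table and on the rounds before $t$. Fix $t>K$ and work on $\mathcal E^*\cap\mathcal E_t$. Put
$$B_t=\sigma_R\big(W_t^{j_t}+\tfrac12\big)v_t(X_t),\qquad\zeta=\frac{\alpha^2\lambda}{\sigma_R}+\frac1T .$$
Applying Lemma A.2 at $X_t$ and at $x^*$, together with (2), gives
$$0\le h(x^*)-h(X_t)\le B_t+2\zeta+\tfrac12\sigma_Rv_t(x^*)-P_t^{j_t}(x^*).\tag{3}$$

With conditional probability at least $1/10$ we have $P_t^{j_t}(x^*)\ge\sigma_Rv_t(x^*)$. In that case (3) forces $B_t\ge\frac12\sigma_Rv_t(x^*)-2\zeta$. Since $B_t\ge0$ always,
$$\sigma_Rv_t(x^*)\le20\,\mathbb E_tB_t+4\zeta .$$
Moreover $\mathbb E_t|P_t^{j_t}(x^*)|\le\ell\sigma_Rv_t(x^*)$. Taking conditional expectations in (3),
$$\mathbb E_t\big[h(x^*)-h(X_t)\big]\le C\ell\,(\mathbb E_tB_t+\zeta).$$

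By Lemmas A.1 and A.2 and $\lambda\ge\nu$, we have $\sum_{t>K}v_t(X_t)^2\le2\Gamma$. The Cauchy–Schwarz inequality and Lemma A.3 then give
$$\mathbb E\sum_{t>K}\mathbb 1\{\mathcal E^*\cap\mathcal E_t\}B_t\le\sigma_R\big(\ell+\tfrac12\big)\sqrt{2\Gamma T}.$$
The warm-up costs at most $2SK$, and the failure events cost at most $6S$. Summing these bounds proves the theorem. ∎

## Appendix B. Proof of the Regret Lower Bound of Neural-ES

### B.1 Preliminary Analysis

Put
$$\epsilon=\sqrt{\underline\lambda}\,T^{-1/4},\qquad L=4\sqrt{\log T},\qquad\sigma_0=\frac{\epsilon\sqrt T}{200L}.$$
The condition on $\underline\lambda$ ensures that $\sigma_0/L\to\infty$. We must show that $\mathbb ER(T)\ge c\epsilon T/\log T$.

**An ideal arm set.** The kernel $k$ is continuous and positively homogeneous in each argument. Its Gram matrix on pairwise non-parallel points is positive definite (Carvalho et al., 2024).

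Fix a unit vector $x_1$ and let $\varrho=\sqrt{(1-\epsilon)^2+\epsilon^2}$. For large $T$, the intermediate value theorem gives a unit vector $u$ with $k(x_1,u)=(1-\epsilon)/\varrho$. Set $x_2=\varrho u$ and $x_0=0$. In suitable orthonormal coordinates,
$$\psi(x_0)=(0,0),\qquad\psi(x_1)=(1,0),\qquad\psi(x_2)=(1-\epsilon,\epsilon).$$
The ideal arm set consists of $x_0$, $x_2$ and $\lceil\sqrt T\rceil$ copies of $x_1$. We use reward functions $h=\psi^\top\vartheta^*$ with $\vartheta^*$ in the unit disc of this plane.

Let $n_i$ be the number of past pulls of type $i$. Let $y_i$ be the sum of the corresponding perturbed labels of a given member. Then
$$A=\begin{pmatrix}\lambda+n_1+n_2(1-\epsilon)^2&n_2\epsilon(1-\epsilon)\\n_2\epsilon(1-\epsilon)&\lambda+n_2\epsilon^2\end{pmatrix},\qquad\det A=\lambda^2+\lambda(n_1+\varrho^2n_2)+\epsilon^2n_1n_2 .$$
Solving (1) gives $f(x_0)=0$ and
$$f(x_1)=c_1y_1+c_2y_2,\qquad c_1=\frac{\lambda+n_2\epsilon^2}{\det A},\quad c_2=\frac{\lambda(1-\epsilon)}{\det A},\tag{4}$$
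$$f(x_2)-f(x_1)=\frac\epsilon{\det A}\Big[\big(\epsilon n_1-(1-2\epsilon)\lambda\big)y_2-(\lambda+\epsilon n_2)y_1\Big].\tag{5}$$

**A good event.** Draw the noises and perturbations in advance, indexed by type and pull number. Let $\mathcal G$ be the event that, for every type and every $n\le T$:

- the sum of the first $n$ reward noises is at most $L\sqrt n$ in absolute value;
- for each member that is ever selected, the sum of its first $n$ perturbations is at most $\sigma_RL\sqrt n$ in absolute value.

At most $T$ members are selected, independently of these draws. A union bound therefore gives $\mathbb P(\mathcal G)=1-o(1)$, uniformly in $m$.

**The actual arm set.** Move the ideal arms slightly within the unit ball so that they are pairwise non-parallel. Then $\mathbf H\succ0$, and Assumption 1 holds with $S=1$.

The prediction (1) is a weighted sum of labels. Its weights are continuous in the arms and in $\lambda$, and after the warm-up they are bounded by $1$. There are finitely many arm sequences, and $\lambda$ lies in a compact interval. We can thus choose the displacement so that every weight, and every value of $h$, changes by at most $T^{-5}$. The ideal Gram matrix has rank two and eigenvalues at most $K$, so we can also ensure $\widetilde d(a)\le3$ on $[1/T,\sqrt T]$.

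On $\mathcal G$, each label of a selected member is at most $1+2(1+\sigma_R)L\sqrt T$ in absolute value. The actual and ideal predictions therefore differ by at most $(1+\sigma_R)T^{-3}$. By (2), the pulled arm maximizes the *ideal* prediction up to
$$\iota=T^{-1}+2(1+\sigma_R)T^{-3}.$$

### B.2 Regret Analysis

*Proof of Theorem 2.* We distinguish three cases.

**Case 1: $\sigma_R\le\sigma_0$.** Take $\vartheta^*=(1/4,1/2)$. The ideal means of $x_0,x_1,x_2$ are $0$, $1/4$ and $(1+\epsilon)/4$. Let $B=\epsilon\sqrt T/32$, so that $1+(1+\sigma_R)L\le B$.

Work on $\mathcal G$, and consider a round after the warm-up in which $n_2=1$. Since $\sqrt{n_1}\ge T^{1/4}\ge32B$, the selected member has
$$|y_2|\le B,\qquad y_1\ge n_1/4-B\sqrt{n_1}\ge n_1/8 .$$
We have $\epsilon B\le\lambda/32$ and $B\le n_1/32$. The bracket in (5) is therefore at most
$$(\epsilon n_1+\lambda)B-\lambda n_1/8\le-\lambda n_1/16 .$$
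Also $\det A\le4\lambda n_1$, because $\epsilon^2\le\lambda\le n_1$. Hence $f(x_2)-f(x_1)\le-\epsilon/64<-\iota$, and $x_2$ is not pulled.

By induction, the best arm is pulled only once. Thus $R(T)\ge\epsilon T/5$ on $\mathcal G$.

**Case 2: $\sigma_R>\sigma_0$ and $m\ge600\log T$.** Take $\vartheta^*=(-\Delta,0)$ with $\Delta=\sigma_0/(4\sqrt T)$. Every arm other than $x_0$ has gap at least $\Delta/2$.

Let $v^2=n_1c_1^2+n_2c_2^2$. Then $v\ge c_1=(A^{-1})_{11}\ge1/A_{11}\ge1/(2T)$. We bound the three contributions to (4).

- The means contribute at least $-\Delta\sqrt T\,v\ge-\sigma_Rv/4$.
- On $\mathcal G$, the reward noise contributes at least $-\sqrt2Lv\ge-\sigma_Rv/4$.
- For fixed $(n_1,n_2)$, the perturbations contribute independent $\mathcal N(0,\sigma_R^2v^2)$ variables, one per member.

By Hoeffding's inequality, with probability at least $1-T^2e^{-m/200}\ge1-1/T$, for every pair $(n_1,n_2)\in[T]^2$ the last contribution is at least $\sigma_Rv$ for at least a tenth of the members.

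On $\mathcal G$, when such a member is selected,
$$f(x_1)-f(x_0)\ge\sigma_Rv/2\ge\sigma_R/(4T)>\iota,$$
so $x_0$ is not pulled. The expected number of suboptimal pulls is therefore at least
$$(1-1/T)(T-K)/10-T\,\mathbb P(\mathcal G^c)\ge T/20 .$$
This gives $\mathbb ER(T)\ge c\sigma_0\sqrt T\ge c\epsilon T/\sqrt{\log T}$.

**Case 3: $\sigma_R>\sigma_0$ and $m<600\log T$.** Consider the two instances $\vartheta^*=\pm(\Delta,0)$ with $\Delta=\sigma_0/\sqrt{mT}$.

The learner uses $Y_t$ only through the vector $(Y_t+Z_t^j)_{j\le m}$. Given the past, this vector is Gaussian with mean $h(X_t)\mathbf 1$ and covariance $\mathbf 1\mathbf 1^\top+\sigma_R^2I$. The Kullback–Leibler divergence between the two laws of the perturbed history is thus at most $Tm(2\Delta)^2/(2\sigma_R^2)\le2$.

Let $E$ be the event that $x_0$ is pulled at least $T/2$ times. The Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2) gives
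$$\mathbb P_+(E)+\mathbb P_-(E^c)\ge\tfrac12e^{-\mathrm{KL}}\ge\tfrac12e^{-2}.$$
The regret is at least $\Delta T/4$ on $E$ in the first instance, and on $E^c$ in the second. So one of the two has $\mathbb ER(T)\ge c\Delta T\ge c\epsilon T/\log T$. ∎

If the perturbations are redrawn in every round, treat each round as using a new member. Case 1 is unchanged. Case 2 then covers all $\sigma_R>\sigma_0$, because the fresh contribution exceeds $\sigma_Rv$ with conditional probability more than $1/10$. This justifies the last sentence of Remark 3.

## Appendix C. Proof of the Regret Upper Bound of Tilted-ES

### C.1 Preliminary Analysis

In this appendix let $\Gamma=d\log(1+T)+2\log T$ and $\beta=\kappa(\sqrt\Gamma+S)$. Write
$$\hat\theta_t=\theta_t(0),\qquad w_t=\|x^*\|_{V_t^{-1}},\qquad e_t=\|X_t\|_{V_t^{-1}}.$$
Lemma A.1 with $\phi_t=X_t$ gives $\sum_{t\le T}e_t^2\le2\Gamma$.

Let $F_t(\theta)=\theta+\sum_{l<t}\mu(X_l^\top\theta)X_l$. By the mean value theorem, $F_t(\theta)-F_t(\theta')=Q(\theta-\theta')$ for a symmetric matrix $Q$ with $V_t/\kappa\preceq Q\preceq V_t$. It follows that
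$$\|\theta-\theta'\|_{V_t}\le\kappa\|F_t(\theta)-F_t(\theta')\|_{V_t^{-1}}.$$
The optimality conditions give $F_t(\theta_t(z))-F_t(\hat\theta_t)=z$. Hence
$$\|\theta_t(z)-\hat\theta_t\|_{V_t}\le\kappa\|z\|_{V_t^{-1}},\qquad z^\top(\theta_t(z)-\hat\theta_t)=z^\top Q^{-1}z\ge\|z\|^2_{V_t^{-1}}.\tag{6}$$
They also give $F_t(\hat\theta_t)-F_t(\theta^*)=\xi_t-\theta^*$. So, with probability at least $1-1/T$, we have $\|\hat\theta_t-\theta^*\|_{V_t}\le\beta$ for all $t\le T$.

Let $I_t$ indicate that this inequality holds at time $t$ and that $t$ is not a warm-up round. Both $I_t$ and $w_t$ are determined before $j_t$ is drawn.

### C.2 Technical Lemmas

**Lemma C.1 (Uncertainty of the Best Arm).** $\ \sum_{t\le T}\mathbb E[I_tw_t]\le C\beta\sqrt{T/q_T}$.

*Proof.* Suppose $I_t=1$ and $j_t=x^*$, and let $\theta=\theta_t(s_tx^*)$. By (6) and the choice of $X_t$,
$$x^{*\top}\theta^*-\beta w_t+s_tw_t^2\le x^{*\top}\theta\le X_t^\top\theta\le x^{*\top}\theta^*+(\beta+\kappa s_tw_t)e_t .$$
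If $s_tw_t>2\beta$, this gives $w_t\le3\kappa e_t$. So $w_t\le2\beta/s_t+3\kappa e_t$ in either case. Taking expectations,
$$q_t\,\mathbb E[I_tw_t]\le2\beta q_t/s_t+3\kappa\,\mathbb E\big[e_t\mathbb 1\{j_t=x^*\}\big].$$

For $t\le T$ we have $q_T\le q_t\le q_T(T/t)^{1/7}$. Hence $\sum_tq_t\le CTq_T$ and $\sum_tq_t/s_t\le C\sqrt{Tq_T}$. Summing over $t$ and applying the Cauchy–Schwarz inequality,
$$q_T\sum_t\mathbb E[I_tw_t]\le C(\beta+\kappa\sqrt\Gamma)\sqrt{Tq_T}.$$
The claim follows because $\kappa\sqrt\Gamma\le\beta$. ∎

### C.3 Regret Analysis

*Proof of Theorem 3.* The sequence $\omega_t^{-2}=\min\{t/K,K^{2/7}t^{4/7}\}$ is increasing. Every warm-up round therefore has $e_t>\omega_T$, and there are at most $2\Gamma K^{2/7}T^{4/7}$ of them. Each costs at most $2S$. Failure of the confidence bound costs at most $2S$ in expectation.

If $I_t=1$ and $j_t\ne\varnothing$, then $\|z_t\|_{V_t^{-1}}\le s_t\omega_t=1/(Kq_t)$. Thus, whenever $I_t=1$, (6) gives
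$$h(x^*)-h(X_t)\le(x^*-X_t)^\top(\theta^*-\theta_t(z_t))\le\Big(\beta+\frac{\kappa\,\mathbb 1\{j_t\ne\varnothing\}}{Kq_t}\Big)(w_t+e_t).$$
Since $\mathbb P(j_t\ne\varnothing)=Kq_t$, the terms with $w_t$ contribute $(\beta+\kappa)\sum_t\mathbb E[I_tw_t]$. By the Cauchy–Schwarz inequality, the terms with $e_t$ contribute at most
$$\beta\sqrt{2\Gamma T}+\kappa\Big(2\Gamma\sum_t\frac1{Kq_t}\Big)^{1/2}.$$
By Lemma C.1, the total is at most $C\beta^2\sqrt{T/q_T}$. Finally, $\sqrt{T/q_T}=\max\{\sqrt{KT},K^{2/7}T^{4/7}\}$. ∎

## Appendix D. Proof of the Regret Lower Bound without Reward Perturbation

### D.1 Preliminary Analysis

In this appendix let
$$N=\lceil T^{6/7}\rceil,\qquad s=\sqrt N,\qquad r=s^{4/3},\qquad\epsilon=s^{-1/3}.$$
Then $r\ge T^{4/7}$, $\epsilon r=s$, $\epsilon^2N=r$ and $T/s=(1+o(1))r$. Moreover $\sqrt T=o(r)$, and each of $\epsilon^2T\log T$, $r\log T$ and $T^{3/4}$ is $o(N)$.

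The arms are $(\pm1,\pm\epsilon)$, called group 1, and $(\pm\epsilon,\pm1)$, called group 2. We allow $\lambda\le4\sqrt T$ and use parameters of norm at most $1$. Halving the arms and doubling the parameters then gives the theorem as stated.

Write $\theta_t=\theta_t(z_t)$, $V=V_t$ and $\xi_t=\sum_{l<t}X_l\eta_l$. Let $n_i$ be the number of past pulls in group $i$. Under the true parameter $\theta^*$,
$$V(\theta_t-\theta^*)=\xi_t+z_t-\lambda\theta^*,\tag{7}$$
where
$$V_{11}=\lambda+n_1+\epsilon^2n_2,\qquad V_{22}=\lambda+n_2+\epsilon^2n_1,\qquad|V_{12}|\le\epsilon(n_1+n_2).$$
We condition on the internal randomness of the algorithm, so that $(z_t)$ is a fixed sequence. Call round $t$ *large* if $\|z_t\|_\infty>s$.

### D.2 Technical Lemmas

**Lemma D.1 (Too Many Large Rounds).** *If at least $N$ rounds are large, then $\mathbb ER(T)\ge r/20$ for one of the four rotations of $(1/2,-\epsilon)$ by multiples of $\pi/2$.*

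*Proof.* These rotations preserve the arm set. We may therefore assume that at least $N/4$ rounds satisfy
$$z_{t,2}\ge\max\{s,|z_{t,1}|\}.\tag{8}$$
Take $\theta^*=(1/2,-\epsilon)$. The best arm is $x^*=(1,-\epsilon)$. The arm $(1,\epsilon)$ has gap $2\epsilon^2$, and every other arm has gap at least $0.4$. With $a=(\epsilon,1)$, which is orthogonal to $x^*$, every arm satisfies
$$(a^\top x)^2\le3\big(h(x^*)-h(x)\big).\tag{9}$$

Work on the event of Lemma A.1 with regularizer $I$, and suppose for a contradiction that $R(T)\le r/10$. Consider a round $t>r$ satisfying (8). Then $n_2\le r/4\le n_1$.

Let $v=(-V_{12}/V_{11},1)$, so that $|v_1|\le2\epsilon$ and $Vv=(0,v^\top Vv)$. Among vectors with second coordinate $1$, $v$ minimizes the quadratic form of $V$. By (9),
$$v^\top Vv\le a^\top Va\le3R(T)+2\lambda\le(0.3+o(1))r .$$
Multiplying (7) by $v^\top$ gives
$$(v^\top Vv)(\theta_{t,2}+\epsilon)=v^\top z_t+v^\top\xi_t-\lambda v^\top\theta^* .$$
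By (8), $v^\top z_t\ge(1-2\epsilon)s$. By Lemma A.1, $|v^\top\xi_t|=O(\sqrt{r\log T})=o(s)$. Also $\lambda|v^\top\theta^*|\le2\lambda\epsilon=o(s)$.

Since $s=\epsilon r$, we obtain $\theta_{t,2}+\epsilon\ge3\epsilon$. Thus $\theta_{t,2}>0$, and the model strictly prefers $(1,\epsilon)$ to $x^*$.

A suboptimal arm is therefore pulled in at least $N/4-r-T^{3/4}\ge N/5$ rounds. This costs at least $2\epsilon^2N/5=0.4r$, a contradiction. Hence $R(T)>r/10$ with probability at least $1-1/T$. ∎

**Lemma D.2 (Too Few Large Rounds).** *If fewer than $N$ rounds are large, then $\mathbb ER(T)\ge cr$ for $\theta^*=(6,12)/s$ or for $\theta^*=(12,6)/s$.*

*Proof.* Call a round *ordinary* if it is neither large nor a warm-up round. At most $2N$ rounds are not ordinary. We first study the reference parameter $\theta^0=(6,6)/s$, with law $\mathbb P_0$.

*Step 1: an event of constant probability.* Let $G_k^{(i)}$ be the sum of $X_{l,i}\eta_l$ over the first $k$ pulls in group $i$. Since $X_{l,i}=\pm1$ for those pulls, we may draw $G^{(1)}$ and $G^{(2)}$ in advance as independent standard Gaussian random walks.

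Which group first reaches $N$ pulls is determined by the first $N$ steps of the two walks. After exchanging coordinates if necessary, it is group 1 with probability at least $1/2$.

The maximal inequality for the martingales $\exp(\pm3G_k^{(i)}/s-9k/(2N))$ shows that, with probability at least $1-4e^{-9/2}>0.95$,
$$|G_k^{(1)}|\le3k/s\ \text{ for all }k\ge N,\qquad|G_N^{(2)}|\le3s .\tag{10}$$

Now condition on $G^{(1)}$ and on the first $N$ steps of $G^{(2)}$, and assume (10). For $k\ge N$, write $G_k^{(2)}=G_N^{(2)}+sW(k/N-1)$ with $W$ a standard Brownian motion. The events
$$\big|12+G_N^{(2)}/s+W(1)\big|\le\tfrac12,\qquad\sup_{0\le u\le2}\big|6u+W(1+u)-W(1)\big|\le\tfrac12$$
are independent, and each has probability at least a positive absolute constant. Together they imply
$$|6k/s+G_k^{(2)}|\le s\quad\text{for }2N\le k\le4N.\tag{11}$$

Finally, $\xi_{t,i}-G^{(i)}_{n_i}$ is a martingale with $\epsilon$-sub-Gaussian increments. With probability $1-o(1)$, therefore,
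$$\max_{t\le T,\,i}|\xi_{t,i}-G_{n_i}^{(i)}|\le2\epsilon\sqrt{T\log T}=o(s),\qquad\max_{k\le T}|G_k^{(1)}|\le2\sqrt{T\log T}.\tag{12}$$
So, with probability at least $c$, group 1 reaches $N$ pulls first and (10)–(12) all hold.

*Step 2: group 2 is abandoned.* On this event, consider an ordinary round with $2N\le n_2\le4N$. Then $n_1\ge N$, and
$$V_{ii}=(1+o(1))n_i,\qquad|V_{12}|\le5\epsilon V_{11},\qquad V_{12}^2/V_{11}=o(N).$$
Let $y=\xi_t+z_t-\lambda\theta^0$. By (12), $y_i=G_{n_i}^{(i)}+z_{t,i}+o(s)$ and $\epsilon y_1=o(s)$. By (11), $y_2=O(s)$. Solving (7),
$$\theta_{t,2}=\frac6s+\frac{y_2-V_{12}y_1/V_{11}}{V_{22}-V_{12}^2/V_{11}}=\frac{6n_2/s+G_{n_2}^{(2)}+z_{t,2}}{n_2}+o(1/s).$$
Hence $|\theta_{t,2}|\le(1+o(1))/s$ by (11). Using (10),
$$\theta_{t,1}=\frac6s+\frac{y_1}{V_{11}}-\frac{V_{12}}{V_{11}}\Big(\theta_{t,2}-\frac6s\Big)\ge\frac{6-3-1-o(1)}s>|\theta_{t,2}|.$$
The model therefore selects group 1.

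Once $n_2$ reaches $2N$, it can thus grow only in rounds that are not ordinary. Let $E$ be the event that group 2 is pulled at most $4N$ times in total. We have shown that $\mathbb P_0(E)\ge c$.

*Step 3: change of measure.* Let $\mathbb P_*$ be the law under $\theta^*=(6,12)/s$, and put $D_t=6X_{t,2}/s$. The likelihood ratio is
$$\Lambda=\frac{d\mathbb P_*}{d\mathbb P_0}=\exp\Big(\sum_tD_t\eta_t-\tfrac12\sum_tD_t^2\Big),\qquad\eta_t=Y_t-X_t^\top\theta^0 .$$
On $E$ we have $\sum_tD_t^2\le36(4N+\epsilon^2T)/N\le145$. So on $E$, $\Lambda^{-1}$ is at most $e^{145}$ times $\exp(-\sum_tD_t\eta_t-\frac12\sum_tD_t^2)$, which has mean one under $\mathbb P_0$. By the Cauchy–Schwarz inequality,
$$\mathbb P_0(E)^2\le\mathbb E_0[\mathbb 1_E\Lambda]\;\mathbb E_0[\mathbb 1_E\Lambda^{-1}]\le e^{145}\,\mathbb P_*(E).$$
Under $\theta^*$, every arm of group 1 has gap at least $5/s$. On $E$ the regret is thus at least $5(T-4N)/s\ge r$. ∎

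### D.3 Regret Analysis

*Proof of Theorem 4.* Lemmas D.1 and D.2 involve six fixed parameters. For every realization of the internal randomness, one of the two lemmas applies. The six conditional expected regrets therefore sum to at least $cr$. After averaging over the internal randomness, one of the six parameters has $\mathbb ER(T)\ge cr/6\ge cT^{4/7}/6$. ∎

## References

- Y. Abbasi-Yadkori, D. Pál and C. Szepesvári (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- M. Abeille and A. Lazaric (2017). Linear Thompson sampling revisited. *AISTATS*.
- L. Carvalho, J. L. Costa, J. Mourão and G. Oliveira (2024). The positivity of the neural tangent kernel. arXiv:2404.12928.
- V. Dwaracherla, Z. Wen, I. Osband, X. Lu, S. M. Asghari and B. Van Roy (2022). Ensembles for uncertainty estimation: benefits of prior functions and bootstrapping. arXiv:2206.03633.
- Y.-H. Hung, P.-C. Hsieh, X. Liu and P. R. Kumar (2021). Reward-biased maximum likelihood estimation for linear stochastic bandits. *AAAI*.
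- T. Hwang and M.-h. Oh (2026). Linear ensemble sampling with smaller ensembles. arXiv:2609.13954.
- A. Jacot, F. Gabriel and C. Hongler (2018). Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*.
- D. Janz, A. Akhavan and C. Szepesvári (2026). Sharp analysis of linear ensemble sampling. *COLT*. arXiv:2602.08026.
- D. Janz, A. E. Litvak and C. Szepesvári (2024). Ensemble sampling for linear bandits: small ensembles suffice. *NeurIPS*.
- Y. Jia, W. Zhang, D. Zhou, Q. Gu and H. Wang (2022). Learning neural contextual bandits through perturbed rewards. *ICLR*.
- B. Kveton, C. Szepesvári, M. Ghavamzadeh and C. Boutilier (2019). Perturbed-history exploration in stochastic linear bandits. *UAI*.
- T. Lattimore and C. Szepesvári (2020). *Bandit Algorithms*. Cambridge University Press.
- H. Lee and M.-h. Oh (2024). Improved regret of linear ensemble sampling. *NeurIPS*.
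- X. Lu and B. Van Roy (2017). Ensemble sampling. *NeurIPS*.
- I. Osband, J. Aslanides and A. Cassirer (2018). Randomized prior functions for deep reinforcement learning. *NeurIPS*.
- T. Pearce, F. Leibfried and A. Brintrup (2020). Uncertainty in neural networks: approximately Bayesian ensembling. *AISTATS*.
- V. Perchet, P. Rigollet, S. Chassang and E. Snowberg (2016). Batched bandit problems. *Annals of Statistics* 44(2).
- J. Sun, W. Wang and P. Xu (2025). Provable anytime ensemble sampling algorithms in nonlinear contextual bandits. arXiv:2510.10730.
- W. Zhang, D. Zhou, L. Li and Q. Gu (2021). Neural Thompson sampling. *ICLR*.
- D. Zhou, L. Li and Q. Gu (2020). Neural contextual bandits with UCB-based exploration. *ICML*.
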